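\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Time}{\mathcal T}
\newcommand{\K}{\mathcal K}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{A necessary and sufficient gain condition for random feedback systems
with uniform characteristics and aperiodic noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note considers locally Lipschitz random dynamical systems with inputs and
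outputs which are driven by aperiodic noise and forget their initial state
uniformly over tempered inputs. For these systems, the small-gain theorem is
replaced by a necessary and sufficient condition which needs no monotonicity.
Tempered closed-loop trajectories converge to one equilibrium, uniformly under
each tempered bound, if and only if the gain operator has a fixed point to which
every tempered sequence of approximate fixed points converges almost surely.
Neither aperiodicity nor uniformity can be omitted.
\end{abstract}

\section{Introduction}

A feedback loop is often easier to understand once it has been opened. For
monotone systems, the response to constant inputs can be enough: if the
iterates of the steady-state input to output map converge, then so do the
bounded closed-loop trajectories \cite{AS,ES}. Marcondes de Freitas and Sontag
\cite{FS12} brought this method to the random dynamical systems (RDS) of Arnold
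\cite{Ar}. Constant inputs become stationary processes, and the steady-state map
becomes a \emph{gain operator} $\Gamma$ acting on random variables. They proved a
converging input to converging state (CICS) theorem and outlined a small-gain
theorem. The latter was completed in \cite{FS15}, for monotone systems with
continuous characteristics and monotone or anti-monotone outputs, in spaces
ordered by solid, normal, minihedral cones. Jiang and Lv \cite{JL1,JL2} treated
white noise, again under monotonicity. More recently Lv \cite{Lv} dispensed with
monotonicity by requiring the closed loop to contract exponentially. These are
all sufficient conditions.

How much of the closed-loop behavior can be read from $\Gamma$? Without noise,
and without structure such as monotonicity, very little, because constant inputs
do not detect oscillations. Aperiodic noise changes this, since a stationary
input can then contain copies of any finite piece of trajectory. Our main result,
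Theorem \ref{thm:main}, concerns locally Lipschitz systems over aperiodic noise
whose characteristic is \emph{uniform} (Definition \ref{def:uniform}). It states
that the tempered closed-loop trajectories converge to an equilibrium, uniformly
under each tempered bound, \emph{if and only if} $\Gamma$ has a fixed point
$u_\infty$ such that
\[
 u_n-\Gamma(u_n)\to0\ \text{ a.s.}\quad\Longrightarrow\quad
 u_n\to u_\infty\ \text{ a.s.}
\]
for tempered sequences $(u_n)$. No order, compactness, ergodicity or contraction
of the closed loop is assumed. For the same systems we obtain a characterization
of global pullback attraction when the output is bounded (Corollary
\ref{cor:bounded}), and a small-gain theorem in which uniform convergence of the
iterates takes the place of monotonicity (Corollary \ref{cor:smallgain}).

Aperiodicity and uniformity are not assumed in \cite{FS12,FS15}. The first holds
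for the Wiener shift and for every ergodic discrete-time noise on a nonatomic
standard space. The second holds for the stable linear open loops of Example
\ref{ex:linear}. Section \ref{sec:discussion} shows that both are needed. For
monotone Lipschitz systems, we prove without either of them that the usual
small-gain condition implies the condition above (Theorem \ref{thm:monotone}).
The converse fails.

Several ideas come from earlier work. The displayed property is well-posedness
of a fixed point problem in the sense of De Blasi and Myjak \cite{DM}, here for
almost sure convergence. The view of feedback stability as invertibility of an
operator on all signals is classical \cite{Wi}. For linear cocycles, the use of
aperiodicity to detect hyperbolicity from an operator on sections goes back to
Mather \cite{Ma}; see \cite{CL}, and \cite{DZZ} for related admissibility
criteria for random systems. Uniform characteristics are a version of fading
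memory and uniform state forgetting \cite{BC,OR}. Our monotone arguments adapt
the sandwich method of \cite{AS,FS12,FS15}. The main new step is the nonlinear
construction in Proposition \ref{prop:transfer}.

\section{Random Dynamical Systems}

Time $\Time$ is $\R$ or $\Z$, with Lebesgue or counting measure. Intervals are
taken in $\Time$, and $\int_s^t$ is the integral over $[s,t)$. The noise is a
measure preserving dynamical system $\theta$, that is, a Borel action
$(\theta_t)_{t\in\Time}$ on a standard Borel space $\Omega$ which preserves a
probability $\Prob$. For a random variable $z$ we write
\[
 z^\omega(s):=z(\theta_s\omega).
\]
A property holds \emph{$\theta$-a.e.} if it holds on an invariant set of full
measure. Invariant null sets are discarded without comment. By Fubini's theorem,
if a property holds almost surely, then for $\theta$-a.e.\ $\omega$ it holds at
$\theta_s\omega$ for almost every $s$.

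\subsection{Tempered Random Variables}

A random variable $z$ in a normed space is \emph{tempered} if, $\theta$-a.e.,
$\sup_s|z^\omega(s)|e^{-\gamma|s|}<\infty$ for all $\gamma>0$. In particular
$z^\omega$ is locally bounded. A \emph{family} of random variables is tempered if
one tempered $r\ge0$ bounds the norms of all its members $\theta$-a.e.

\begin{lemma}\label{lem:majorant}
Every tempered $r\ge0$ has a tempered majorant $\rho$ such that $\rho^\omega$ is
continuous for $\theta$-a.e.\ $\omega$.
\end{lemma}

\begin{proof}
Only $\Time=\R$ needs an argument. Put
$\tilde r(\omega):=\sup_s r(\theta_s\omega)e^{-|s|}$. This function is
universally measurable by the projection theorem. It satisfies the temperedness
bounds, and $\tilde r(\theta_s\omega)\ge e^{-|s|}r(\omega)$. Take a Borel
function $r'$ equal to $\tilde r$ almost surely, and let
$\rho(\omega):=3\int_0^1r'(\theta_s\omega)\,ds$. Then
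$\rho(\omega)=3\int_0^1\tilde r(\theta_s\omega)\,ds$ for $\theta$-a.e.\ $\omega$,
which gives all the assertions.
\end{proof}

\subsection{Aperiodic Noise}\label{sec:markers}

We call $\theta$ \emph{aperiodic} if, almost surely,
$\theta_t\omega\ne\omega$ for all $t\neq0$. In that case we discard the periodic
points and use the following Borel form of the Rokhlin lemma. It is the
existence of lacunary cocompact cross sections; see \cite{Ke} and
\cite[Theorem 2.4]{Sl}.

\begin{lemma}\label{lem:markers}
Let $\theta$ be aperiodic. For each integer $N\ge1$ there are a Borel set $S_N$
and an integer $N'$ such that the times at which any orbit visits $S_N$ form a
two-sided sequence with gaps in $[N,N']$.
\end{lemma}

Let $Q:=\mathbb Q\cap\Time$. For $q\in Q$, the time since the last visit to
$\theta_qS_N$ is the Borel function
\[
 \tau_{q,N}(\omega):=\min\{t\ge0:\theta_{-t}\omega\in\theta_qS_N\}.
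\]
We record two properties.
\begin{itemize}
\item[(M1)] For fixed $N$ and $\omega$, the times $\alpha$ such that
$\theta_\alpha\omega\in\theta_qS_N$ for some $q\in Q$ are dense in $\Time$.
\item[(M2)] $\tau_{0,2^n}\to\infty$ almost surely.
\end{itemize}
The first is clear. For the second, let $T\ge1$ be an integer. Each orbit spends
an asymptotic fraction at most $T/N$ of its time in $\{\tau_{0,N}<T\}$. By
invariance of $\Prob$, this event has probability at most $T/N$, and the
Borel--Cantelli lemma applies.

\section{RDS's with Inputs and Outputs}

The state space $X$ and the input space $U$ are nonempty closed subsets of
separable Banach spaces. We fix a dense sequence $(a_j)$ in $X$. We consider an
RDS with inputs and outputs as in \cite{FS12}, with a measurable output function
$h\colon\Omega\times X\to U$.

It is convenient to display both the initial and the final time. Thus
$\varphi_\omega(t,s;x,v)$ is the state at time $t$, given the noise $\omega$, the
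state $x$ at time $s\le t$, and a locally bounded Borel input path $v$. All such
paths are allowed. The state is continuous in $t$, equals $x$ at $t=s$, and
depends on $v$ only through its values almost everywhere on $[s,t)$. Moreover,
\begin{align*}
 \varphi_\omega(t,s;x,v)
 &=\varphi_\omega\big(t,\sigma;\varphi_\omega(\sigma,s;x,v),v\big),
   \qquad s\le\sigma\le t,\\
 \varphi_\omega(t+c,s+c;x,v)
 &=\varphi_{\theta_c\omega}\big(t,s;x,v(c+\cdot)\big),\qquad c\in\Time.
\end{align*}
An \emph{arc over $\omega$} on an interval $I$ is a pair of paths $(x,v)$ with
$x(t)=\varphi_\omega(t,s;x(s),v)$ for $s\le t$ in $I$. If also
$v(s)=h(\theta_s\omega,x(s))$, we call $x$ a \emph{closed-loop arc}.

The following assumptions are in force throughout.
\begin{itemize}
\item[(H1)] (Local Lipschitz continuity.) For $\theta$-a.e.\ $\omega$, each
compact interval $I$ and each $M>0$, there is a $C$ such that
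\begin{align*}
 |\varphi_\omega(t,s;x,v)-\varphi_\omega(t,s;x',v')|
   &\le C\Big(|x-x'|+\int_s^t|v-v'|\Big),\\
 |h(\theta_t\omega,x)-h(\theta_t\omega,x')|&\le C|x-x'|,
\end{align*}
whenever $s\le t$ lie in $I$ and $x,x',v,v'$ are bounded by $M$.
\item[(H2)] For each tempered $r$ there is a tempered $r'$ such that,
$\theta$-a.e., $|x|\le r(\omega)$ implies $|h(\omega,x)|\le r'(\omega)$.
\item[(H3)] The closed loop defines an RDS $\psi$. That is, each $x\in X$ is the
initial state of a unique closed-loop arc $\psi(\cdot,\omega,x)$ over $\omega$ on
$[0,\infty)$, and $\psi$ is jointly measurable.
\end{itemize}
A random state $x_\infty$ is an \emph{equilibrium} of $\psi$ if $x_\infty^\omega$
is a closed-loop arc on $\Time$ for $\theta$-a.e.\ $\omega$.

\subsection{Closed-Loop Trajectories}

\begin{lemma}\label{lem:shadow}
For $\theta$-a.e.\ $\omega$ the following holds. Let $(x_n,v_n)$ be uniformly
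bounded arcs and let $y_n$ be closed-loop arcs, all over $\omega$ on $[a,b]$. If
\[
 \delta_n:=|x_n(a)-y_n(a)|+\int_a^b|v_n(s)-h(\theta_s\omega,x_n(s))|\,ds\to0,
\]
then $x_n-y_n\to0$ uniformly on $[a,b]$.
\end{lemma}

\begin{proof}
As long as $|x_n-y_n|\le1$ on $[a,t)$, (H1) and (H2) give
\[
 |x_n(t)-y_n(t)|\le C\delta_n+C^2\int_a^t|x_n-y_n|,
\]
with $C$ independent of $n$ and $t$. By Gronwall's inequality, the left side is
at most $C\delta_ne^{C^2(b-a)}$. For large $n$ this is less than $1$, so the
estimate persists up to $t=b$.
\end{proof}

In particular, closed-loop arcs depend continuously on their initial state,
uniformly on compact intervals.

\begin{definition}[Convergent Loop]\label{def:convergent}
Let $x_\infty$ be a tempered equilibrium of $\psi$. For tempered $r$, let
$\Delta^r_L(\omega)$ be the supremum of $|x(0)-x_\infty(\omega)|$ over the
closed-loop arcs $x$ over $\omega$ on $[-L,L]$ which satisfy $|x|\le r^\omega$,
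with $\sup\emptyset=0$. The \emph{loop converges to $x_\infty$} if, for every
tempered $r$,
\[
 \lim_{L\to\infty}\Delta_L^r=0\qquad\theta\text{-a.e.}
\]
\end{definition}

This includes the usual conclusion of a small-gain theorem. Indeed, suppose that
a pullback trajectory
$\check\xi_t(\omega):=\psi(t,\theta_{-t}\omega,x(\theta_{-t}\omega))$ is bounded
by a tempered $r$ for $t\ge t_0$. Then
$s\mapsto\check\xi_{t+s}(\theta_s\omega)$ is a closed-loop arc bounded by
$r^\omega$ for $s\ge t_0-t$. Hence
$|\check\xi_t-x_\infty|\le\Delta^r_{t-t_0}$, and $\check\xi_t\to x_\infty$ in the
tempered sense of \cite{FS12}.

\subsection{Input to State Characteristics}

We always assume that the open loop has an \emph{input to state characteristic}
$\K$, as defined in \cite{FS12}. This means that for each tempered input
$u\colon\Omega\to U$ there is a tempered state $\K(u)$ such that, for every
tempered state $x$,
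\[
 \varphi_\omega(0,-t;x(\theta_{-t}\omega),u^\omega)\to\K(u)(\omega)
 \quad\text{as }t\to\infty,\qquad\theta\text{-a.e.}
\]
By continuity in the initial state, $(\K(u)^\omega,u^\omega)$ is an arc on
$\Time$. The \emph{gain operator} is
\[
 \Gamma(u)(\omega):=h(\omega,\K(u)(\omega)).
\]
It maps tempered inputs to tempered inputs. Inputs which agree almost surely have
the same characteristic $\theta$-a.e., and we identify them. If
$\Gamma(u_\infty)=u_\infty$, then $\K(u_\infty)$ is a tempered equilibrium of
$\psi$. Conversely, if $x_\infty$ is a tempered equilibrium and
$u_\infty:=h(\cdot,x_\infty(\cdot))$, then taking $x=x_\infty$ above gives
$\K(u_\infty)=x_\infty$ and $\Gamma(u_\infty)=u_\infty$.

\begin{definition}[Uniform Characteristic]\label{def:uniform}
The characteristic is \emph{uniform} if, for every tempered sequence $(u_n)$ of
inputs, the sequence $(\K(u_n))$ is tempered and, for every tempered $r$,
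\[
 \lim_{t\to\infty}\ \sup_n\ \sup_{|x|\le r(\theta_{-t}\omega)}
 |\varphi_\omega(0,-t;x,u_n^\omega)-\K(u_n)(\omega)|=0
 \qquad\theta\text{-a.e.}
\]
\end{definition}

This is a property of the open loop alone, and it prescribes no rate.

\begin{example}[Linear Systems]\label{ex:linear}
Consider $\dot x=A(\theta_t\omega)x+B(\theta_t\omega)v$, with $A$ locally
integrable along orbits and $B$ tempered. Suppose that the transition matrix
satisfies $\|\Phi_\omega(t,s)\|\le\gamma(\theta_s\omega)e^{-\lambda(t-s)}$ for
$s\le t$, with $\gamma$ tempered and $\lambda>0$. Then
\[
 \K(u)(\omega)=\int_{-\infty}^0\Phi_\omega(0,s)B^\omega(s)u^\omega(s)\,ds .
\]
If $|u_n|\le r_0$ with $r_0$ tempered, then $|\K(u_n)|$ is bounded by the
tempered variable
$R(\omega):=\int_{-\infty}^0(\gamma\|B\|r_0)(\theta_s\omega)e^{\lambda s}\,ds$.
The supremum in Definition \ref{def:uniform} is at most
$(\gamma(r+R))(\theta_{-t}\omega)e^{-\lambda t}$, so $\K$ is uniform. No sign
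conditions on $A$ or $B$ are involved. For constant $A$, additive white noise
only adds a tempered Ornstein--Uhlenbeck term to $\K(u)$.
\end{example}

\section{Converging Input to Converging State}

Continuity of the characteristic is a hypothesis in \cite{FS12,FS15}. Under (H1),
the continuity that we need can be proved.

\subsection{Uniform Characteristics}

\begin{lemma}\label{lem:continuity}
Let $\K$ be uniform, and let $(u_n)$ and $(u_n')$ be tempered sequences of inputs
with $u_n-u_n'\to0$ a.s. Then $\K(u_n)-\K(u_n')\to0$ and
$\Gamma(u_n)-\Gamma(u_n')\to0$ a.s.
\end{lemma}

\begin{proof}
By Fubini's theorem, dominated convergence and (H1), almost surely
\[
 \varphi_\omega(0,-T;a_1,u_n^\omega)
 -\varphi_\omega(0,-T;a_1,(u_n')^\omega)\to0
\]
for each $T$. As $T\to\infty$, the two terms approach $\K(u_n)(\omega)$ and
$\K(u_n')(\omega)$, uniformly in $n$. This proves the first assertion. The second
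follows because $h(\omega,\cdot)$ is Lipschitz on bounded sets.
\end{proof}

\subsection{Monotone Systems}

In this note a \emph{monotone system} is one in which $X$ and $U$ are whole
Banach spaces ordered by closed solid cones, the cone of $X$ is normal, and
$\varphi_\omega(t,s;x,v)$ is nondecreasing in $(x,v)$. Its characteristic need
not be uniform. In either space, $\mathbf e$ denotes an interior point of the
cone, scaled so that $-|w|\mathbf e\le w\le|w|\mathbf e$ for all $w$.

Let $a,b$ be tempered inputs, and let $v_n$ be paths on $[-L_n,L_n]$, where
$L_n\to\infty$. We say that $(a,b)$ \emph{encloses} $(v_n)$ over $\omega$ if, for
almost every $s$,
\[
 \varepsilon_n(s):=\min\{\varepsilon\ge0:
 a^\omega(s)-\varepsilon\mathbf e\le v_n(s)\le b^\omega(s)+\varepsilon\mathbf e\}
 \to0 .
\]

\begin{lemma}\label{lem:enclosure}
Let the system be monotone, and let $r,a,b$ be tempered. For $\theta$-a.e.\
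$\omega$ the following holds. Let $(x_n,v_n)$ be arcs over $\omega$ on
$[-L_n,L_n]$, $L_n\to\infty$, such that $|x_n(-L_n)|\le r^\omega(-L_n)$,
$|v_n|\le r^\omega$, and $(a,b)$ encloses $(v_n)$. Then for each $s$ there are
$\delta_n\to0$ with
\[
 \K(a)^\omega(s)-\delta_n\mathbf e\le x_n(s)\le
 \K(b)^\omega(s)+\delta_n\mathbf e .
\]
\end{lemma}

\begin{proof}
Put $z:=\K(r\mathbf e)+\mathbf e$, a tempered state, and fix $\sigma<s$. We have
\[
 x_n(\sigma)\le
 \varphi_\omega(\sigma,-L_n;r^\omega(-L_n)\mathbf e,r^\omega\mathbf e)
 \to\K(r\mathbf e)^\omega(\sigma).
\]
So for large $n$ we have $x_n(\sigma)\le z^\omega(\sigma)$, and hence
\[
 x_n(s)\le\varphi_\omega(s,\sigma;z^\omega(\sigma),
 b^\omega+\varepsilon_n\mathbf e).
\]
The functions $\varepsilon_n$ are uniformly bounded on $[\sigma,s]$. By (H1), the
right side tends to $\varphi_\omega(s,\sigma;z^\omega(\sigma),b^\omega)$ as
$n\to\infty$. This in turn tends to $\K(b)^\omega(s)$ as $\sigma\to-\infty$.
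Therefore, for each $\delta>0$, we have
$x_n(s)\le\K(b)^\omega(s)+\delta\mathbf e$ for all large $n$. The lower bound is
symmetric.
\end{proof}

\begin{corollary}[Monotone CICS]
Let the system be monotone. Let $(u_t)_{t\ge0}$ be a measurable input process
whose pullbacks $\check u_t:=u_t\circ\theta_{-t}$ form a tempered family and
converge a.s.\ to a tempered $u_\infty$. Then the pullback trajectory with this
input, from any tempered state, converges $\theta$-a.e.\ to $\K(u_\infty)$.
\end{corollary}

\begin{proof}
The trajectory started at time $-L_n$ is an arc over $\omega$ with input
$v_n(s)=\check u_{s+L_n}(\theta_s\omega)$. For $\theta$-a.e.\ $\omega$ and every
$L_n\to\infty$, these inputs are enclosed by $(u_\infty,u_\infty)$. Apply Lemma
\ref{lem:enclosure} at $s=0$, and use normality of the cone.
\end{proof}

\section{Small-Gain Theorem}

\subsection{Approximate Equilibria}

We first show that, over aperiodic noise, convergence of the loop can be tested
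on stationary processes. The characteristic plays no part in this step.

\begin{definition}[Approximate Equilibrium]
A tempered sequence $(x_n)$ of random states is an \emph{approximate
equilibrium} if, with $u_n:=h(\cdot,x_n(\cdot))$, for every integer $T\ge1$,
\begin{equation}\label{eq:defect}
 x_n(\omega)-\varphi_\omega(0,-T;x_n(\theta_{-T}\omega),u_n^\omega)\to0
 \qquad\text{a.s.}
\end{equation}
\end{definition}

\begin{proposition}\label{prop:transfer}
Let $\theta$ be aperiodic and let $x_\infty$ be a tempered equilibrium of $\psi$.
If every approximate equilibrium converges a.s.\ to $x_\infty$, then the loop
converges to $x_\infty$.
\end{proposition}

\begin{proof}
Fix a tempered $r$. By Lemma \ref{lem:majorant}, choose a tempered
$\rho\ge\max\{r,|x_\infty|\}+1$ which is continuous along orbits. In Steps 1--3
we also fix $\eta>0$.

\textbf{Step 1: long arcs come close to the equilibrium.} Call a closed-loop arc
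$x$ over $\omega$ on $[0,L]$ \emph{avoiding} if
\[
 |x(s)|<\rho^\omega(s)\quad\text{and}\quad|x(s)-x_\infty^\omega(s)|>\eta
 \qquad\text{for all }s\in[0,L].
\]
For integers $L\ge1$, let $A_L$ be the set of $\omega$ for which such an arc
exists. By Lemma \ref{lem:shadow}, the initial states of avoiding arcs form an
open subset of $X$. So $\omega\in A_L$ exactly when the arc from some $a_j$ is
avoiding. All the paths involved are continuous, so $A_L$ is Borel. We claim that
\begin{equation}\label{eq:AL}
 \Prob(A_L)\to0\quad\text{as }L\to\infty.
\end{equation}

The sets $A_L$ decrease to a set $A$. Restricting arcs to later intervals shows
that $\theta_sA\subseteq A$ for $s\ge0$. Thus $A':=\bigcap_{k\ge0}\theta_kA$,
with $k$ ranging over integers, is invariant and has the same probability as $A$.
Let $N=2^n$ and $\tau=\tau_{0,N}(\omega)$, and let $N'$ be as in Lemma
\ref{lem:markers}. For $\omega\in A'$, let $j$ be the least index for which the
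arc from $a_j$ over $\theta_{-\tau}\omega$ is avoiding on $[0,N']$, and put
\[
 x_n(\omega):=\psi(\tau,\theta_{-\tau}\omega,a_j).
\]
Off $A'$ put $x_n:=x_\infty$. Then $|x_n|\le\rho$, and $x_n^\omega$ is a
closed-loop arc from each visit to $S_N$ until just before the next. The
expression in \eqref{eq:defect} therefore vanishes when
$\tau_{0,2^n}(\omega)\ge T$. By (M2), $(x_n)$ is an approximate equilibrium, so
$x_n\to x_\infty$ a.s. But $|x_n-x_\infty|>\eta$ on $A'$. Hence $\Prob(A')=0$,
which proves \eqref{eq:AL}.

\textbf{Step 2: inserting excursions into the equilibrium.} Call a closed-loop
arc $x$ over $\omega$ on a compact interval an \emph{excursion} if
$|x|<\rho^\omega$ throughout and $|x-x_\infty^\omega|<2\eta$ at both endpoints.

Consider the countably many triples $i=(q,\ell,j)$ with $q,\ell\in Q$, $\ell>0$
and $j\ge1$. Let $N=\lceil\ell\rceil+1$ and $\tau=\tau_{q,N}(\omega)$. Define
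\[
 y_i^\eta(\omega):=\psi(\tau,\theta_{-\tau}\omega,a_j)
\]
if $\tau<\ell$ and the arc from $a_j$ over $\theta_{-\tau}\omega$ is an excursion
on $[0,\ell]$. Otherwise put $y_i^\eta(\omega):=x_\infty(\omega)$. This is a
random variable bounded by $\rho$.

The path $y=(y_i^\eta)^\omega$ consists of excursions and pieces of
$x_\infty^\omega$, all of which are closed-loop arcs. It switches between pieces
at times $s_1<\dots<s_k$ in $(-T,0]$, where $k\le2(T+1)$. Put $s_0:=-T$,
$v(s):=h(\theta_s\omega,y(s))$, and $p_l:=\varphi_\omega(0,s_l;y(s_l),v)$ for
$0\le l\le k$. Then $p_k=y(0)$. The state
$\varphi_\omega(s_l,s_{l-1};y(s_{l-1}),v)$ is the endpoint of the piece preceding
$s_l$. It is bounded by $\rho^\omega(s_l)$ and lies within $2\eta$ of $y(s_l)$. So
(H1) and (H2) give $|p_l-p_{l-1}|\le2C\eta$, and
\begin{equation}\label{eq:jumps}
 |y(0)-\varphi_\omega(0,-T;y(-T),v)|\le4C(T+1)\eta .
\end{equation}
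Here $C$ depends on $\omega$, $T$ and $\rho$, but not on $i$ or $\eta$.

\textbf{Step 3: the insertions account for all long arcs.} Let
$Z_\eta:=\sup_i|y_i^\eta-x_\infty|$. We claim that
\begin{equation}\label{eq:cover}
 \lim_{L\to\infty}\Delta_L^r\le Z_\eta\qquad\text{a.s.}
\end{equation}
The limit exists because $\Delta_L^r$ is nonincreasing in $L$. By \eqref{eq:AL},
for almost every $\omega$ there is an $L$ such that neither
$\theta_{-L-1}\omega$ nor $\theta_1\omega$ belongs to $A_L$. Let $x$ be any
closed-loop arc over $\omega$ on $[-L-2,L+2]$ with $|x|\le r^\omega$. There are
then times $\alpha\in[-L-1,-1]$ and $\beta\in[1,L+1]$ at which
$|x-x_\infty^\omega|\le\eta$.

We may arrange that $\ell:=\beta-\alpha\in Q$ and that
$\theta_\alpha\omega\in\theta_qS_{\lceil\ell\rceil+1}$ for some $q\in Q$, while
$\alpha<0<\beta$ and $x$ is an excursion on $[\alpha,\beta]$. In discrete time
this already holds. In continuous time, first move $\beta$ slightly to make
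$\ell$ rational, and then translate both endpoints slightly, using (M1).

By Lemma \ref{lem:shadow}, if $a_j$ is close enough to $x(\alpha)$, then the
closed-loop arc starting from $a_j$ at time $\alpha$ is also an excursion on
$[\alpha,\beta]$. Its value at time $0$ is as close to $x(0)$ as we wish. Since
$\tau_{q,\lceil\ell\rceil+1}(\omega)=-\alpha<\ell$, this value is
$y^\eta_{(q,\ell,j)}(\omega)$. So
$|x(0)-x_\infty(\omega)|\le Z_\eta(\omega)$, and \eqref{eq:cover} follows.

\textbf{Step 4: conclusion.} Suppose that $\inf_mZ_{1/m}>0$ with positive
probability. Then there are $\varepsilon>0$ and finite sets $F_m$ of triples such
that
\begin{equation}\label{eq:blocks}
 \Prob\Big(\max_{i\in F_m}|y_i^{1/m}-x_\infty|>\varepsilon\Big)>\varepsilon
 \qquad\text{for all }m\ge1 .
\end{equation}
List the variables $y_i^{1/m}$, $i\in F_m$, in a single sequence, in order of
increasing $m$. This sequence is bounded by $\rho$, and by \eqref{eq:jumps} it is
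an approximate equilibrium. So it converges a.s.\ to $x_\infty$, and the maximum
in \eqref{eq:blocks} tends to $0$ a.s. This is a contradiction. In view of
\eqref{eq:cover}, $\Delta_L^r\to0$ almost surely.

Finally, suppose that $\Delta_L^r(\omega)\to0$, and let $c\ge0$. An arc over
$\theta_c\omega$ on $[-L,L]$ is a translate of an arc over $\omega$ on
$[c-L,c+L]$. Since $\psi(c,\omega,\cdot)$ is continuous and sends
$x_\infty(\omega)$ to $x_\infty(\theta_c\omega)$, we get
$\Delta_L^r(\theta_c\omega)\to0$. By Fubini's theorem, $\theta$-a.e.\ point is of
this form $\theta_c\omega$. So the convergence holds $\theta$-a.e.
\end{proof}

\subsection{A Necessary and Sufficient Condition}

\begin{definition}[Residual Condition]
A sequence $(u_n)$ of tempered inputs has \emph{vanishing residual} if
$u_n-\Gamma(u_n)\to0$ a.s. The \emph{residual condition} holds if $\Gamma$ has a
tempered fixed point $u_\infty$, and every tempered sequence with vanishing
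residual converges a.s.\ to $u_\infty$.
\end{definition}

\begin{theorem}[Gain Criterion]\label{thm:main}
Assume {\em (H1)--(H3)}. Suppose that $\theta$ is aperiodic and that $\K$ is
uniform. Then the following are equivalent:
\begin{itemize}
\item[{\em (1)}] the loop converges to a tempered equilibrium $x_\infty$;
\item[{\em (2)}] the residual condition holds.
\end{itemize}
In that case $x_\infty=\K(u_\infty)$. The implication {\em (1)}
$\Rightarrow$ {\em (2)} holds for any noise, and for any characteristic which
maps tempered sequences to tempered sequences.
\end{theorem}

\begin{proof}
(1) $\Rightarrow$ (2). We know that $u_\infty:=h(\cdot,x_\infty(\cdot))$ is a
fixed point of $\Gamma$ and that $\K(u_\infty)=x_\infty$. Let $(u_n)$ be tempered
with vanishing residual, and let $R$ be a tempered bound for $(\K(u_n))$. By
Fubini's theorem and dominated convergence, almost surely
\[
 \int_{-L}^L|u_n^\omega-\Gamma(u_n)^\omega|\to0\qquad\text{for all }L.
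\]
Apply Lemma \ref{lem:shadow} on $[-L,L]$ to the arcs
$(\K(u_n)^\omega,u_n^\omega)$ and the closed-loop arcs $y_n$ with the same initial
states. It gives $y_n-\K(u_n)^\omega\to0$ uniformly, so $|y_n|\le R^\omega+1$ for
large $n$. Hence
\[
 \limsup_n|\K(u_n)(\omega)-x_\infty(\omega)|\le\Delta_L^{R+1}(\omega).
\]
Letting $L\to\infty$, we get $\K(u_n)\to x_\infty$ a.s. Therefore
$\Gamma(u_n)\to u_\infty$, and so $u_n\to u_\infty$ a.s.

(2) $\Rightarrow$ (1). Put $x_\infty:=\K(u_\infty)$, a tempered equilibrium. Let
$(x_n)$ be an approximate equilibrium and let $u_n:=h(\cdot,x_n(\cdot))$. This
sequence is tempered by (H2). By \eqref{eq:defect}, almost surely, for every
integer $T\ge1$,
\[
 \limsup_n|x_n(\omega)-\K(u_n)(\omega)|\le
 \sup_n|\varphi_\omega(0,-T;x_n(\theta_{-T}\omega),u_n^\omega)-\K(u_n)(\omega)|.
\]
By uniformity, the right side tends to $0$ as $T\to\infty$. So
$x_n-\K(u_n)\to0$ a.s. Applying $h$ shows that $(u_n)$ has vanishing residual,
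whence $u_n\to u_\infty$ a.s. Lemma \ref{lem:continuity} now gives
$\K(u_n)\to x_\infty$, and therefore $x_n\to x_\infty$ a.s. Proposition
\ref{prop:transfer} completes the proof.
\end{proof}

When the output is bounded, no bound on the trajectories has to be assumed, and
neither does the existence of a fixed point.

\begin{corollary}[Bounded Outputs]\label{cor:bounded}
Suppose that $\theta$ is aperiodic, that $\K$ is uniform, and that
$|h(\omega,x)|\le r_0(\omega)$ for all $x$, with $r_0$ tempered. Then the
following are equivalent:
\begin{itemize}
\item[{\em (1)}] $\psi$ has a tempered equilibrium $x_\infty$ such that, for
every tempered $r$,
\[
 \lim_{t\to\infty}\ \sup_{|x|\le r(\theta_{-t}\omega)}
 |\psi(t,\theta_{-t}\omega,x)-x_\infty(\omega)|=0\qquad\theta\text{-a.e.};
\]
\item[{\em (2)}] every tempered sequence with vanishing residual converges a.s.
\end{itemize}
\end{corollary}

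\begin{proof}
Property (1) implies that the loop converges, so it implies (2) by Theorem
\ref{thm:main}. Assume (2). The inputs
\[
 w_{q,N,j}(\omega):=h\big(\omega,\psi(\tau,\theta_{-\tau}\omega,a_j)\big),
 \qquad\tau=\tau_{q,N}(\omega),
\]
form a countable family $W$ bounded by $r_0$. With $w=w_{q,N,j}$ we have
$w(\omega)=h(\omega,\varphi_\omega(0,-\tau;a_j,w^\omega))$. By uniformity and
(M2), the sequence $(w_{0,2^n,1})$ has vanishing residual. So it converges a.s.\
to an input $u_\infty$, which we may take bounded by $r_0$. Lemma
\ref{lem:continuity} gives $\Gamma(u_\infty)=u_\infty$. Interlacing with the
constant sequence $u_\infty$ shows that every tempered sequence with vanishing
residual has this limit. By Theorem \ref{thm:main}, the loop converges to
$x_\infty:=\K(u_\infty)$.

Let $R$ be a tempered bound for $\K(W)$. Fix a tempered $r$, an integer $L\ge1$,
and a tempered $\rho\ge r+1$ which is continuous along orbits. Apply uniformity at
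$\theta_{-L}\omega$, and then (H1) on $[-L,L]$. For $\theta$-a.e.\ $\omega$, this
gives a $T>L$ such that
\begin{equation}\label{eq:absorb}
 |\varphi_\omega(s,\alpha;a,w^\omega)|\le R^\omega(s)+1
\end{equation}
whenever $|s|\le L$, $\alpha\le-T$, $|a|\le\rho^\omega(\alpha)$ and $w\in W$.

Let $x$ be a closed-loop arc over $\omega$ on $[-t,L]$, with $t\ge T+1$ and
$|x(-t)|\le r^\omega(-t)$. Take an integer $N>t+L$. By (M1) and continuity, there
are $\alpha\in[-t,-t+1]$ and $q\in Q$ with $|x(\alpha)|<\rho^\omega(\alpha)$ and
$\theta_\alpha\omega\in\theta_qS_N$. The closed-loop arc starting from $a_j$ at
time $\alpha$ has input $w_{q,N,j}^\omega$ on $[\alpha,L]$. Letting
$a_j\to x(\alpha)$ in \eqref{eq:absorb}, we get $|x|\le R^\omega+1$ on $[-L,L]$.
So the supremum in (1) is at most $\Delta_L^{R+1}(\omega)$ for $t\ge T+1$. Let
$L\to\infty$.
\end{proof}

\subsection{Small-Gain Conditions}

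Theorem \ref{thm:main} yields a small-gain theorem with no order structure. It
also allows the iteration to be damped.

\begin{corollary}[Small Gain without Monotonicity]\label{cor:smallgain}
Suppose that $\theta$ is aperiodic, that $\K$ is uniform, and that $u_\infty$ is
a tempered fixed point of $\Gamma$. Let $G:=(1-\lambda)\,\mathrm{id}+\lambda\Gamma$,
where $0<\lambda\le1$ and $U$ is convex if $\lambda<1$. Suppose that, for every
tempered sequence $(u_n)$,
\[
 \sup_n|G^k(u_n)-u_\infty|\to0\quad\text{in probability as }k\to\infty .
\]
Then the loop converges to $\K(u_\infty)$.
\end{corollary}

\begin{proof}
The operator $G$ maps tempered sequences to tempered sequences. Let $(u_n)$ be
tempered with vanishing residual, so that $u_n-G(u_n)\to0$ a.s. By Lemma
\ref{lem:continuity} and induction, $G^k(u_n)-G^{k+1}(u_n)\to0$ a.s.\ for each
$k$. Therefore, for each $k$,
\[
 \limsup_n|u_n-u_\infty|\le\sup_n|G^k(u_n)-u_\infty|\qquad\text{a.s.}
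\]
Letting $k\to\infty$ gives the residual condition.
\end{proof}

For example, the conditions on $\Gamma$ hold with $\lambda=1$ if $h$ is bounded
by a constant and some power of $\Gamma$ is a contraction of
$L^\infty(\Omega;U)$.

For monotone systems, convergence of each separate orbit of $\Gamma$ is enough.
The next result is a version of the theorem of \cite{FS12,FS15}. It uses (H1),
but needs no minihedral cones, precompactness, or assumed continuity of $\K$.

\begin{theorem}[Monotone Small Gain]\label{thm:monotone}
Let $\theta$ be arbitrary and the system monotone. Suppose that
$h(\omega,\cdot)$ is nondecreasing for all $\omega$, or nonincreasing for all
$\omega$. Let $u_\infty$ be a tempered fixed point of $\Gamma$ such that
$\Gamma^k(u)\to u_\infty$ in probability for every tempered $u$. Then the loop
converges to $\K(u_\infty)$, and the residual condition holds.
\end{theorem}

\begin{proof}
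Fix a tempered $r$, and take $r'\ge r$ as in (H2). Put
$u_k^\pm:=\Gamma^{2k}(\pm r'\mathbf e)$, and choose a subsequence along which both
$u_k^+$ and $u_k^-$ converge a.s.\ to $u_\infty$. The following argument is valid
for $\theta$-a.e.\ $\omega$.

Let $x_n$ be closed-loop arcs over $\omega$ on $[-L_n,L_n]$, with
$L_n\to\infty$ and $|x_n|\le r^\omega$. Their inputs $(v_n)$ are enclosed by
$(u_0^-,u_0^+)$. Suppose that they are enclosed by some tempered pair $(a,b)$.
Apply $h$ to the inequalities of Lemma \ref{lem:enclosure}. By continuity of $h$,
the inputs are also enclosed by $(\Gamma(a),\Gamma(b))$ if $h$ is nondecreasing,
and by $(\Gamma(b),\Gamma(a))$ if it is nonincreasing. So every pair
$(u_k^-,u_k^+)$ encloses them.

It follows that the functions $\varepsilon_n$ associated with the pair
$(u_\infty,u_\infty)$ satisfy
\[
 \limsup_n\varepsilon_n(s)\le
 \big(|u_k^--u_\infty|+|u_k^+-u_\infty|\big)(\theta_s\omega)
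\]
for all $k$ and almost every $s$. Along the chosen subsequence, the right side
tends to $0$ for almost every $s$. Thus $(u_\infty,u_\infty)$ encloses $(v_n)$.
Lemma \ref{lem:enclosure} and normality give $x_n(0)\to\K(u_\infty)(\omega)$.
Since the arcs were arbitrary, $\Delta_L^r(\omega)\to0$.

Finally, $|u|\le r$ implies $\K(-r\mathbf e)\le\K(u)\le\K(r\mathbf e)$. By
normality, $\K$ maps tempered sequences to tempered sequences, so the last
assertion of Theorem \ref{thm:main} applies.
\end{proof}

\subsection{Discussion}\label{sec:discussion}

Four examples delimit these results. The first shows that the residual condition
is strictly weaker than the small-gain condition, even for monotone systems.

\begin{example}[Large Gain]
Over any noise, take $\dot x=-x+v$ and $h(x)=-2\tanh x$. Closed-loop arcs satisfy
$|x(0)|\le e^{-L}|x(-L)|$. So the loop converges to $0$, and the residual
condition holds. However, if $c>0$ solves $c=2\tanh c$, then the constants $\pm c$
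form an orbit of period two of $\Gamma$.
\end{example}

\begin{example}[Aperiodicity Is Necessary]
Suppose that the set $\Pi$ of periodic points has positive probability. Let
$p(\omega)$ be the least positive period, with $p:=1$ at fixed points and off
$\Pi$. Take $X=U=\mathbb C$, $h(\omega,z)=\mathbf 1_\Pi(\omega)z$, and
\[
 \dot z=(\mathrm i\pi/p-1)z+v\quad\text{if }\Time=\R,\qquad
 z_{t+1}=e^{\mathrm i\pi/p}v_t\quad\text{if }\Time=\Z .
\]
The characteristic is uniform. On $\Pi$, the closed-loop arcs are
$z(t)=e^{\mathrm i\pi t/p}z(0)$, so the loop does not converge.

Yet the residual condition holds, with $u_\infty=0$. Let $(u_n)$ be tempered with
vanishing residual. For almost every $\omega\in\Pi$, Lemma \ref{lem:shadow} shows
that $z_n:=\K(u_n)^\omega$ satisfies $z_n(p)+z_n(0)\to0$. Since $z_n(p)=z_n(0)$,
we get $\Gamma(u_n)(\omega)=z_n(0)\to0$. Off $\Pi$ we have $\Gamma(u_n)=0$. Hence
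$u_n\to0$ a.s.

So the equivalence in Theorem \ref{thm:main} holds for all systems with uniform
characteristic over a given noise if and only if that noise is aperiodic.
\end{example}

In the last two examples, $\Time=\Z$ and $\theta$ is a nontrivial Bernoulli
shift. We use the Lipschitz function
\[
 f(a,b):=\min\{a^-,b^+,1\}-\min\{a^+,b^-,1\},\qquad a,b\in\R .
\]
It vanishes if $ab\ge0$, has the sign of $b$ otherwise, and satisfies
$f(\pm1,\mp1)=\mp1$. For every real random variable $u$, the event
\[
 B_u:=\{\omega:u(\omega)u(\theta_1\omega)\ge0\}
\]
has positive probability. Otherwise $\{u>0\}$ would have probability $1/2$ and be
invariant under $\theta_2$ up to a null set, contradicting ergodicity of
$\theta_2$.

\begin{example}[Uniformity Cannot Be Omitted]
Take $x_{t+1}=f(x_t,v_t)$ and $h(x)=-x$. If $v_tv_{t+1}\ge0$, then the state is
zero from time $t+2$ on. Almost every backward orbit visits $B_u$ infinitely
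often, so $\K(u)=0$ for all $u$. Thus $\K$ is continuous, $\Gamma\equiv0$, and
the residual condition holds. But $x_t=\pm(-1)^t$ are closed-loop arcs, so the
loop does not converge. The output $h\equiv0$ gives the same $\K$ and $\Gamma$
and a convergent loop. Without uniformity, therefore, no condition on these two
operators characterizes convergence.
\end{example}

\begin{example}[Pointwise Small Gain Is Not Enough]
Take the shift register $x_t=(v_{t-1},v_{t-2})$, which is linear and monotone and
has a uniform characteristic, with the output $h=f$. Then
\[
 \Gamma(u)(\omega)=f\big(u(\theta_{-1}\omega),u(\theta_{-2}\omega)\big).
\]
A zero of $w^\omega$ at time $t$ produces zeros of $\Gamma(w)^\omega$ at $t+1$
and $t+2$. So $\Gamma^{k+1}(u)(\omega)=0$ whenever $\Gamma(u)^\omega$ has a zero
in $[-2k,-k]$. Since $\Gamma(u)$ vanishes on $\theta_2B_u$, Birkhoff's theorem
shows that, almost surely, this happens for all large $k$. Hence
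$\Gamma^k(u)\to0$ a.s.\ for every $u$. Nevertheless $v_t=\pm(-1)^t$ solve the
closed-loop equation. So monotonicity of the output cannot simply be deleted from
Theorem \ref{thm:monotone}, nor can the supremum over $n$ be deleted from
Corollary \ref{cor:smallgain}.
\end{example}

Our results give no rate of convergence. For unbounded outputs they concern only
trajectories which obey a tempered bound, and that bound has to be established
separately.

\end{document}
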